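# How Many Factors Does Distributionally Robust Offline RL Need? Exponential Lower Bounds in Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** One approach to offline reinforcement learning (RL) is to plan against the worst model in an uncertainty set estimated from the data. For linear MDPs with $d$ features, Panaganti et al. (2023) use a product of $d$ factors, and assume that the data cover each feature coordinate used by the optimal policy. We ask whether better sets, or a finer factorization fixed in advance, can succeed under ordinary single-policy coverage. We prove that this takes exponentially many factors, whatever the sample size. Sets that contain the true model need $2^{\Theta(d)}$ factors at constant accuracy, even with expert data. Sets built from the transitions alone need $\exp(\widetilde\Omega(\min\{d,\sqrt d/\epsilon\}))$ factors at accuracy $\epsilon$, even if each factor may also correct the reward by a bounded amount. We match the latter bound, up to logarithms in the exponent, for features with entries $\mathcal O(1/d)$. The proof rests on a nearly tight one-way communication bound for detecting a small distance from a subspace.

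## 1 Introduction

An offline RL algorithm must find a good policy from a fixed dataset, which may say little about most state-action pairs. Pessimistic algorithms cope with this by needing coverage of only one optimal policy. Their tabular sample complexity is settled (Li et al., 2024). In linear MDPs, it is enough that the feature covariance of the data dominates a multiple of that of the optimal policy (Jin et al., 2021; Uehara and Sun, 2022).

Panaganti et al. (2023) obtain pessimism from distributional robustness. Their tabular algorithm, DRQI, lets an adversary choose a next-state distribution separately for each state-action pair. Their linear algorithm, LM-DRQI, lets it choose one distribution for each feature coordinate. We call each independently chosen distribution a *factor*. This independence, known as rectangularity, is what permits dynamic programming.

### 1.1 Motivation: Why Count Factors?

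The two algorithms have different guarantees. DRQI has $|\mathcal S||\mathcal A|$ factors and needs single-policy concentrability. LM-DRQI has $d$ factors, but its guarantees (their Theorem 2 and Corollary 1) need each coordinate used by the optimal policy to be covered separately. This can fail even when the optimal policy generated the data.

One might hope to remove this assumption with other centers, radii or distances, or with a moderately finer factorization such as products of features. This leads to our question:

> *How many factors does robust Q-iteration need in order to solve a $d$-dimensional linear MDP under single-policy coverage?*

### 1.2 Comparisons and Contributions

Factor-rectangular sets were studied by Goyal and Grand-Clément (2023) and brought to offline linear MDPs by Ma et al. (2022). Liu and Xu (2024) and H. Wang et al. (2024) sharpen the guarantees for learning a robust policy for a prescribed set, and Liu and Xu show that coordinate-wise uncertainty is intrinsic to that objective. We study the ordinary objective, where there is no such information-theoretic obstacle. Non-rectangular pessimism (Zanette et al., 2021; Uehara and Sun, 2022) and nonlinear bonuses (Jin et al., 2021) both succeed there.

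In the tabular case, Y. Wang et al. (2024) improve the rate of robust Q-iteration by allowing the set to miss the true model. Our second lower bound covers such sets too. We know of no earlier lower bound on the number of factors.

| Uncertainty set | Lower bound on $\log m$ | Upper bound on $\log m$ (Th. 3) |
|---|---|---|
| Contains the true model | $\Omega(d)$ (Th. 1) | $\mathcal O(d\log(1/\epsilon))$ |
| Uses transitions only; feature entries $\mathcal O(1/d)$ | $\widetilde\Omega(\min\{d,\sqrt d/\epsilon\})$ (Th. 2) | $\widetilde{\mathcal O}(\min\{d,\sqrt d/\epsilon\})$ |
| Uses transitions only; any simplex features | $\widetilde\Omega(\min\{d,\sqrt d/\epsilon\})$ (Th. 2) | $\widetilde{\mathcal O}(\min\{d,(d/\epsilon)^{2/3}\})$ |

*Table 1: The number $m$ of factors needed for suboptimality $\epsilon$ at a fixed discount factor. The last two rows allow bounded reward corrections.*

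**Our Contributions:** (i) We prove that a factor-rectangular confidence set can need essentially one factor per state, on $2^{\Omega(d)}$ states. (ii) We prove an exponential lower bound without assuming that the set contains the true model. Both bounds apply to LM-DRQI and hold for every sample size. (iii) We give the upper bounds in Table 1, with sample complexity independent of the number of states. The last row shows that $\epsilon=d^{-1/2}$ is the accuracy at which $\log m$ becomes linear in $d$, up to logarithms.

**Comparison with communication complexity:** The link between nonnegative factorizations and protocols goes back to Yannakakis (1991) and Faenza et al. (2015). Our reduction leads to the vector-in-subspace problem in $\mathbb R^n$. With a constant gap, its complexity is $\Theta(\sqrt n)$, both one-way (Raz, 1999; Gavinsky et al., 2008) and two-way (C. Wang, 2026). We need small gaps. Proposition 2 shows that separating exact membership from relative distance $t$ takes $\widetilde\Omega(\min\{n,\sqrt n/t^2\})$ one-way bits, which matches the sketch of Gosset and Smolin (2019).

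## 2 Preliminaries

**Notations:** We fix $\gamma\in(0,1)$ and write $H=1/(1-\gamma)$. Constants, including those in $\mathcal O$ and $\Omega$, depend only on $\gamma$. Tildes hide logarithms in $d$, $1/\epsilon$ and, for sample sizes, $N$. The distributions on $\mathcal X$ form $\Delta(\mathcal X)$, and $pV=\mathbb E_{s\sim p}V(s)$. For words $y,y'$ of equal length, $\mathrm{ag}(y,y')$ is the fraction of positions where they agree.

**Linear MDP:** The spaces $\mathcal S,\mathcal A$ are finite, and $\phi:\mathcal S\times\mathcal A\to\Delta([d])$ is known. The model is $P^o_{s,a}=\sum_i\phi_i(s,a)\nu^o_i$ with unknown $\nu_i^o\in\Delta(\mathcal S)$. The known reward is $r=\phi^\top\theta$ with $\theta\in[0,1]^d$. We put $K_\phi=d\max_{s,a}\|\phi(s,a)\|_\infty$.

Assumption 1 of Panaganti et al. also has a semidefiniteness condition on cross moments, which forces one-hot features along the optimal trajectory. They drop it in proving their Corollary 1, and we do not impose it.

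**Offline RL:** An *instance* is $(\nu^o,\theta,d_0,\mu)$, where $d_0$ is the initial distribution. The data are $N$ independent triples with $(s_t,a_t)\sim\mu$ and $s'_t\sim P^o_{s_t,a_t}$. The objective is
$$\mathrm{SubOpt}=\mathbb E\big[V^{\pi^*}(d_0)-V^{\widehat\pi}(d_0)\big].$$
Let $d^\pi$ be the normalized discounted occupancy of $\pi$. The single-policy concentrability is $C_{\pi^*}=\max_{s,a} d^{\pi^*}(s,a)/\mu(s,a)$. Its linear version $C_{\pi^*,\phi}$ is the least $C$ with $\mathbb E_{d^{\pi^*}}\phi\phi^\top\preceq C\,\mathbb E_\mu\phi\phi^\top$. We have $1\le C_{\pi^*,\phi}\le C_{\pi^*}$.

**Robust MDP:** We consider the following class of algorithms.

**Definition 1.** An *$m$-factor scheme* consists of a map $\psi:\mathcal S\times\mathcal A\to\Delta([m])$ and a possibly randomized rule. The map may depend on $\phi,\gamma,N,\epsilon$, but not on the instance or the data. Given the data, $r$ and $d_0$, the rule returns nonempty closed sets $\widehat{\mathcal M}_j\subseteq\Delta(\mathcal S)$ and reward corrections $b_j\in[-1,1]$. The output $\widehat\pi$ is greedy, with any tie-breaking, for the solution of
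$$\widehat Q=r+\psi^\top w,\qquad w_j=b_j+\gamma\min_{p\in\widehat{\mathcal M}_j}p\widehat V,\qquad \widehat V=\max_a\widehat Q(\cdot,a).\tag{1}$$
The scheme is

- *pure* if all $b_j=0$;
- a *$\delta$-confidence scheme* if it is pure and, on every instance, with probability at least $1-\delta$, we have $P^o=\sum_j\psi_jp_j$ for some $p_j\in\widehat{\mathcal M}_j$;
- *oblivious* if the rule uses only the triples $(s_t,a_t,s'_t)$.

Equation (1) is the fixed-point equation of a monotone $\gamma$-contraction $\widehat T$, and $\|\widehat Q\|_\infty,\|w\|_\infty\le2H$. Run to convergence, LM-DRQI is a pure oblivious scheme with $\psi=\phi$. It is a confidence scheme by Proposition 5 of Panaganti et al. DRQI has one factor per state-action pair.

Each of our lower bounds assumes just one of the last two properties. A rule with neither could select a policy by another method and return a single model for which that policy is optimal.

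## 3 Lower Bound for Confidence Schemes

**Theorem 1.** *Let $d\ge7$ and $k=\lfloor(d-3)/4\rfloor$. There is a feature map with two actions and $|\mathcal S|\ge e^{k/8}+2$ such that the following holds for every $N$. Every $\delta$-confidence scheme with $\delta\le(1-\gamma)/8$ and $m<|\mathcal S|-2$ has*
$$\mathrm{SubOpt}\ge\frac{\gamma}{8(1-\gamma)}$$
*on some instance with $C_{\pi^*}=1$.*

*Proof Sketch.* With fewer factors than decision states, some action shares each of its factors with another action. When the data come from the first action, any one of the others could be worthless. Confidence then forces each shared factor to have value zero. See Appendix B. ∎

## 4 Lower Bound for Oblivious Schemes

**Theorem 2.** *There is $c>0$ such that, for all large $d$, some feature map with two actions and $K_\phi=\mathcal O(1)$ has the following property. Let $N$ be arbitrary and $0<\epsilon\le c$. If an oblivious $m$-factor scheme has $\mathrm{SubOpt}\le\epsilon$ on all instances with $C_{\pi^*,\phi}\le4$, then*
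$$\log m\ge c\max\left\{\sqrt d,\ \frac{\min\{d,\sqrt d/\epsilon\}}{\log^4d}\right\}.$$

*Proof Sketch.* A draw $j\sim\psi(s,a)$ is a message of $\log_2 m$ bits about $\phi(s,a)$. The weight $w_j$ is the answer of a receiver who knows the span of the data. A good scheme must trust features in this span and penalize features at distance $t\gg\epsilon$ from it by $\Omega(t)$. The receiver therefore separates these cases with advantage $\Omega(t)$.

We hide a few violated linear constraints among many satisfied ones. A Fisher information calculation bounds the advantage by $\widetilde{\mathcal O}(t^2(1+\log m/\sqrt d))$. See Appendix C. ∎

## 5 Upper Bounds

**Theorem 3.** *For every feature map and $\epsilon\in(0,1/2]$, each of the following achieves $\mathrm{SubOpt}\le\epsilon$ on every instance for which $N$ meets the stated bound.*

*(a) An oblivious scheme with*
$$\log m=\widetilde{\mathcal O}\big(\min\{d,\ (d/\epsilon)^{2/3},\ \sqrt{K_\phi d}/\epsilon\}\big),\qquad N\ge\widetilde{\mathcal O}(d^2C_{\pi^*,\phi}/\epsilon^2).$$

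*(b) A pure oblivious scheme with $\epsilon^2$ in place of $\epsilon$ in this bound on $\log m$, and $N\ge\widetilde{\mathcal O}(d^2C_{\pi^*,\phi}/\epsilon^3)$.*

*(c) An oblivious $(1/N)$-confidence scheme with $\log m=\mathcal O(d\log(1/\epsilon))$ and $N$ as in (b).*

*If $\psi$ may depend on the data, the guarantee in (b) holds with $m=d+1$.*

*Proof Sketch.* For (a) and (b), a factor records two random roundings of the feature vector. These estimate how poorly the data cover the feature, and the adversary gets full control of the factor when the estimate is large. For (c), the factors discretize the simplex. See Appendix D. ∎

## 6 Conclusion

The coordinate-wise assumption of LM-DRQI cannot be weakened to single-policy coverage by redesigning its sets or adding polynomially many fixed factors, as long as the scheme remains oblivious or a confidence scheme. One data-dependent factor does suffice.

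Two gaps remain. For general simplex features at constant accuracy, the exponent of $d$ in $\log m$ lies between $1/2$ and $2/3$. For pure schemes with $K_\phi=\mathcal O(1)$, the exponent of $1/\epsilon$ lies between $1$ and $2$. We have not optimized the dependence on $\gamma$.

### References

- Bandeira, Kunisky, Wein (2020). Computational hardness of certifying bounds on constrained PCA problems. ITCS.
- Boucheron, Lugosi, Massart (2013). *Concentration Inequalities.*
- Chan, Diakonikolas, Valiant, Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. SODA.
- Faenza, Fiorini, Grappe, Tiwary (2015). Extended formulations, nonnegative factorizations, and randomized communication protocols. *Math. Program.*
- Gavinsky, Kempe, Kerenidis, Raz, de Wolf (2008). Exponential separation for one-way quantum communication complexity, with applications to cryptography. arXiv:quant-ph/0611209.
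- Gosset, Smolin (2019). A compressed classical description of quantum states. arXiv:1801.05721.
- Goyal, Grand-Clément (2023). Robust Markov decision processes: beyond rectangularity. arXiv:1811.00215.
- Jin, Yang, Wang (2021). Is pessimism provably efficient for offline RL? arXiv:2012.15085.
- Kidambi, Rajeswaran, Netrapalli, Joachims (2020). MOReL: model-based offline reinforcement learning. NeurIPS.
- Li, Shi, Chen, Chi, Wei (2024). Settling the sample complexity of model-based offline reinforcement learning. arXiv:2204.05275.
- Liu, Xu (2024). Minimax optimal and computationally efficient algorithms for distributionally robust offline reinforcement learning. arXiv:2403.09621.
- Ma et al. (2022). Distributionally robust offline reinforcement learning with linear function approximation. arXiv:2209.06620.
- Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
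- O'Donnell (2014). *Analysis of Boolean Functions.*
- Panaganti, Xu, Kalathil, Ghavamzadeh (2023). Bridging distributionally robust learning and offline RL. arXiv:2310.18434.
- Raghavendra, Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA.
- Raz (1999). Exponential separation of quantum and classical communication complexity. STOC.
- Uehara, Sun (2022). Pessimistic model-based offline reinforcement learning under partial coverage. ICLR.
- C. Wang (2026). Tight bounds on the randomized communication complexity of Vector-in-Subspace. arXiv:2610.30052.
- H. Wang, Shi, Chi (2024). Sample complexity of offline distributionally robust linear Markov decision processes. arXiv:2403.12946.
- Y. Wang, Xiong, Zou (2024). Achieving the asymptotically optimal sample complexity of offline reinforcement learning: a DRO-based approach. arXiv:2305.13289.
- Yannakakis (1991). Expressing combinatorial optimization problems by linear programs. *JCSS.*
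- Zanette, Wainwright, Brunskill (2021). Provable benefits of actor-critic methods for offline reinforcement learning. NeurIPS.

# Supplementary Materials

## A Useful Technical Results

**Lemma 1** (Bernstein; Boucheron et al., 2013, Chapter 2). *If independent centered variables $X_i$ satisfy $|X_i|\le b$ and have total variance at most $\sigma^2$, then $|\sum_iX_i|\le\sigma\sqrt{2L}+bL$ with probability at least $1-2e^{-L}$.*

**Lemma 2** (Hypercontractivity; O'Donnell, 2014, Chapter 9). *Give $\{\pm1\}^n$ the uniform measure. For $\rho\in[0,1]$, every function $h$ satisfies $\sum_I\rho^{|I|}\hat h(I)^2\le\|h\|_{1+\rho}^2$. If $F$ has degree at most $2j$ and $p\ge2$, then $\|F\|_p\le p^j\|F\|_2$.*

In particular, a probability density $h\le e^\kappa$ on the cube satisfies
$$\sum_I\rho^{|I|}\hat h(I)^2\le e^{2\kappa\rho}.\tag{2}$$

**Lemma 3** (Gavinsky et al., 2008, Theorem 1). *There is a universal $c'>0$ with the following property. Let $x$ be uniform on a subset of $\{\pm1\}^n$ of size at least $2^{n-t}$, where $1\le t\le c'\eta\sqrt n$. Let $E$ be an independent uniform matching with $n/4$ edges. Then $(E,(x_ix_j)_{ij\in E})$ is within total variation $\eta$ of $E$ with independent uniform signs.*

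**Lemma 4** (cf. Jin et al., 2021). *For any $Q$, let $V=\max_aQ(\cdot,a)$, let $\pi$ be greedy, and put $\mathcal E=Q-r-\gamma P^oV$. Then*
$$V(d_0)-V^\pi(d_0)=H\,\mathbb E_{d^\pi}\mathcal E,\qquad V(d_0)-V^{\pi^*}(d_0)\ge H\,\mathbb E_{d^{\pi^*}}\mathcal E.$$

*Proof.* Telescope along the trajectories of each policy, using $V(s)\ge Q(s,a)$ with equality for greedy actions. ∎

## B Proof for Confidence Schemes

*Proof of Theorem 1.* The argument resembles the nondeterministic communication bound for equality. Let $\mathcal T\subseteq[4]^k$ be maximal subject to $\mathrm{ag}(y,y')\le1/2$ for distinct words. By Hoeffding's inequality, a word has agreement above $1/2$ with at most an $e^{-k/8}$ fraction of all words. Hence $|\mathcal T|\ge e^{k/8}$.

Let $\mathcal S=\mathcal T\cup\{\oplus,\ominus\}$. The states $\oplus,\ominus$ are absorbing, have rewards $1,0$, and use one coordinate each. At $y\in\mathcal T$, action $0$ uses a third coordinate, pays $\gamma/4$ and leads to $\ominus$. Action $1$ pays nothing and has feature $\frac1k\sum_le_{[l,y_l]}$, on $4k$ further coordinates.

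Let $J_y$ be the support of $\psi(y,1)$. Since $m<|\mathcal T|$, some $y$ has $J_y\subseteq\bigcup_{y'\ne y}J_{y'}$. Fix this $y$ as the initial state. For each $y'\ne y$ in $\mathcal T$, define a model by
$$\nu^o_{[l,a]}(\oplus)=\frac{\mathbb 1\{a\ne y'_l\}}{2(1-\mathrm{ag}(y,y'))}=1-\nu^o_{[l,a]}(\ominus).$$
In this model, $(y,1)$ reaches $\oplus$ with probability $1/2$, and $(y',1)$ reaches $\ominus$ surely. Action $1$ is optimal at $y$, with gap at least $\gamma H/4$.

Take $\mu=d^{\pi^*}$, where $\pi^*$ plays $0$ at the absorbing states. The reward, the initial state and the law of the data do not depend on $y'$. Hence neither does the law of $w$.

Let $j\in J_y$, and choose $y'\ne y$ with $j\in J_{y'}$. With probability at least $1-\delta$, model $y'$ equals $\sum_i\psi_ip_i$ with $p_i\in\widehat{\mathcal M}_i$. Evaluating at $(y',1)$ shows that $p_j$ is the point mass at $\ominus$. Containment also gives $0\le\widehat V\le V^{\pi^*}$, so $\widehat V(\ominus)=0$ and $w_j=0$.

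Since $0\le w_j\le\gamma H$ always, $\mathbb E\widehat Q(y,1)\le\gamma H\delta\le\gamma/8$. Also $\widehat Q(y,0)\ge\gamma/4$. By Markov's inequality, action $0$ is selected with probability at least $1/2$. ∎

## C Proofs for Oblivious Schemes

For $x\in\{\pm1\}^n$ and $Y\subseteq\{\pm1\}^n$, define
$$\mathrm{dist}(x,Y)=\max\{\langle u,x\rangle/n:\ u\in[-1,1]^n,\ u\perp Y\}.$$
This is the normalized $\ell_1$ distance to the span of $Y$.

A *testing pair* consists of two laws $\mathbb P_0,\mathbb P_1$ for $(x,Y)$ such that, under $\mathbb P_0$, $x$ is uniform on $Y$ given $Y$. A *message* $Z$ is a randomized function of $x$. Its advantage, $\mathrm{adv}$, is the total variation distance between the two laws of $(Z,Y)$.

### C.1 From schemes to messages

Put $n=4\lfloor d/24\rfloor$, $B=\lceil8H\rceil$ and $k=\lfloor n/B\rfloor$. We use $2n$ coordinates $(i,\sigma)\in[n]\times\{\pm1\}$, another $kB$ coordinates $[l,a]$, and three blocks of $n$ coordinates. Let $\phi_+,\phi_-,\phi_0$ be uniform on these blocks.

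The absorbing states $\oplus,\ominus$ have features $\phi_+,\phi_-$. The decision states are $(x,y)\in\{\pm1\}^n\times[B]^k$. At $(x,y)$, action $0$ has feature $\phi_0$, and action $1$ has feature
$$\frac1{2n}\sum_ie_{(i,x_i)}+\frac1{2k}\sum_le_{[l,y_l]}.$$
Thus $K_\phi=\mathcal O(1)$. The word $y$ will let us raise the reward of one action with little effect on continuation values.

**Proposition 1.** *Suppose $\log(2m)\le k/(4H)$, and an oblivious $m$-factor scheme has $\mathrm{SubOpt}\le\epsilon\le1/2$ whenever $C_{\pi^*,\phi}\le4$. Then some message with $m^2$ values satisfies, for every testing pair,*
$$\mathbb E_1\mathrm{dist}(x,Y)\le\mathcal O\big(\epsilon\log(1/\epsilon)+\mathrm{adv}\big).$$

*Proof.* For $u\in[-1,1]^n$, let model $u$ send coordinate $(i,\sigma)$ to $\oplus$ with probability $(1-\sigma u_i)/2$, and otherwise to $\ominus$. The coordinates $[l,a]$ and those of $\phi_0$ lead to $\oplus$ and $\ominus$ equally. Action $1$ at $(x,y)$ then reaches $\oplus$ with probability $\frac12-\frac{\langle u,x\rangle}{4n}$.

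Fix $Y$. Let $\mu$ put mass $1/4$ on each of three fixed pairs with features $\phi_+,\phi_-,\phi_0$. Put the last quarter on action $1$ at a uniform state of $Y\times[B]^k$, or on $\ominus$ if $Y$ is empty. The triples have the same law in all models $u\perp Y$. By obliviousness, we can use the same random sets and corrections in every instance below. Each of these instances has $C_{\pi^*,\phi}\le4$, because its optimal feature distribution is a mixture of the four components of $\mu$.

Let $r_0$ be the indicator of $\oplus$, and let $w,\widehat Q,\widehat V$ solve (1) for $r_0$. Define
$$A(x,y)=\widehat Q((x,y),1)-\widehat Q((x,y),0)\in[-4H,4H].$$
Let $F(x,Y)$ be its mean over the data, the rule and a uniform $y$.

*Step 1: covered features are trusted.* Take $u=0$ and $d_0$ uniform on $Y\times[B]^k$. Add $\alpha\in(0,1/2]$ to the reward of action $1$ at all decision states, by setting all $\theta_{[l,a]}=2\alpha$. Action $1$ is then optimal with gap $\alpha$.

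Each robust Q-value increases by an amount in $[0,\alpha H]$, so the scheme errs wherever $A<-\alpha H$. Hence $\Pr(A<-\alpha H)\le\epsilon/\alpha$ for $(x,y)\sim d_0$. It follows that $\Pr(A<-v)\le8H\epsilon/v$ for all $v\in(0,4H]$. Integrating gives
$$\mathbb E_{x\sim Y}F(x,Y)\ge-\eta,\qquad \eta=8H\epsilon\Big(1+\log\frac1{2\epsilon}\Big).\tag{3}$$
Now add $\alpha$ to action $0$ instead, and start from any single decision state. The same argument gives
$$\mathbb E\max\{A(x,y),0\}\le\eta\quad\text{for all }(x,y).\tag{4}$$

*Step 2: distant features are penalized.* Fix $x$ with $\mathrm{dist}(x,Y)>0$, let $u$ attain the distance, and put $\alpha=\gamma\,\mathrm{dist}(x,Y)/8$. For each $y$, consider model $u$ started at $(x,y)$. Modify $r_0$ by setting $\theta_{[l,y_l]}=2\alpha$ for all $l$. This adds $\alpha\,\mathrm{ag}(y,y')$ to action $1$ at each $(x',y')$.

At $(x,y)$, action $0$ is optimal with gap $\gamma H\,\mathrm{dist}(x,Y)/4-\alpha\ge\alpha$. Let $w',\widehat V',A'$ be the robust quantities for this reward. Then $\Pr(A'(x,y)>0)\le\epsilon/\alpha$.

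Let $p_j$ attain the minimum in (1) for $r_0$. Put $U(y)=\max_j\mathbb E_{(x',y')\sim p_j}\mathrm{ag}(y,y')$, counting absorbing states as zero. Monotonicity gives $w'\ge w$. With $W=\max_j(w'_j-w_j)$,
$$w'_j-w_j\le\gamma\,p_j(\widehat V'-\widehat V)\le\gamma(\alpha U(y)+W).$$
Hence $W\le H\alpha U(y)$, and
$$A'(x,y)\ge A(x,y)+\alpha-H\alpha U(y).$$

Draw $y$ uniformly, independently of the sets. For fixed $p_j$, the quantity $k\,\mathbb E_{p_j}\mathrm{ag}(y,y')$ is a sum of $k$ independent variables in $[0,1]$ with means at most $1/B$. Chernoff's bound gives
$$\Pr\Big(U(y)>\frac1{2H}\Big)\le m\exp\Big(\frac{2k}B-\frac k{2H}\Big)\le\frac12.$$
So $A(x,y)\le-\alpha/2$ with probability at least $1/2-\epsilon/\alpha$. Together with (4), this yields
$$F(x,Y)\le\eta+\frac\epsilon2-\frac{\gamma}{32}\mathrm{dist}(x,Y).\tag{5}$$
At distance zero, (5) follows from (4) alone.

*Step 3: the message.* Given $x$, draw $y$ uniformly, then $j\sim\psi((x,y),1)$ and $j'\sim\psi((x,y),0)$. Send $Z=(j,j')$. The function $G(Z,Y)=\mathbb E[w_j-w_{j'}]$, averaged over the data and the rule for $Y$, has $|G|\le4H$. Its mean given $(x,Y)$ is $F(x,Y)$. Thus $\mathbb E_0F-\mathbb E_1F\le8H\,\mathrm{adv}$. Combine this with (3) and (5). ∎

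### C.2 Detecting a small distance from a subspace

**Proposition 2.** *There is a universal $c_0>0$ such that the following hold for large $n$ divisible by $4$. Here $M$ is the number of values of the message.*

*(i) Some testing pair has $\mathbb E_1\mathrm{dist}\ge1/4$, and $\mathrm{adv}\le2\eta$ whenever $\eta\le1/2$ and $\log(M/\eta)\le c_0\eta\sqrt n$.*

*(ii) Let $R=\lfloor c_0n/\log^2n\rfloor$ and $1/R\le\beta\le1/2$. Some testing pair has $\mathrm{dist}=\Omega(\sqrt\beta/\log^{3/2}n)$ with $\mathbb P_1$-probability $\Omega(1)$, and*
$$\mathrm{adv}\le\mathcal O\big(\beta(1+\log M/\sqrt n)\big)\quad\text{whenever }\log M\le R.$$

*Proof of (i).* Draw $x$ and a matching $E$ with $n/4$ edges uniformly. For $ij\in E$, put $\sigma_{ij}=x_ix_j$ under $\mathbb P_0$, and draw independent uniform signs under $\mathbb P_1$. Let $Y=\{x':x'_ix'_j=\sigma_{ij}\text{ for all }ij\in E\}$.

Summing $x_ie_i+x_je_j$ over the edges violated by $x$ gives a vector in $[-1,1]^n$ orthogonal to $Y$. On average $n/8$ edges are violated, so $\mathbb E_1\mathrm{dist}\ge1/4$.

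Fix the internal randomness of the message. Values of probability below $\eta/M$ have total mass at most $\eta$, and Lemma 3 applies to each remaining value. ∎

For (ii), let $\lambda$ be uniform on $\mathbb G=\{x\in\{\pm1\}^n:\prod_ix_i=1\}$. For even $a$, put $B_a=\binom a{a/2}2^{-a}$. Wallis' inequalities give $\sqrt{2/(\pi(a+1))}\le B_a\le\sqrt{2/(\pi a)}$.

Since $4$ divides $n$, every sign vector orthogonal to $x\in\mathbb G$ lies in $\mathbb G$. The uniform law on these vectors has $\lambda$-density
$$f_x(g)=\frac{\mathbb 1\{g\perp x\}}{2B_n}\le\sqrt n.$$
In the next two lemmas, $h\le e^\kappa$ is a probability density on the cube, supported on $\mathbb G$.

**Lemma 5.** *There is $c_1>0$ such that, if $\kappa=c_1n/\log n$ and $n$ is large, then $\lambda(|\mathbb E_{x\sim h}f_x-1|>1/2)\le n^{-15}$.*

*Proof.* Balanced sign vectors satisfy $\prod_i(1+tg_i)=(1-t^2)^{n/2}$. So the Fourier coefficients of $\mathbb 1\{\sum_ig_i=0\}/B_n$ vanish at odd levels, and at level $2j$ they equal $\omega_j=(-1)^j\binom{n/2}j/\binom n{2j}$. Since $\binom{n/2}j^2\le\binom n{2j}$, we have $|\omega_j|\le(2j/n)^j$.

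Complementary characters coincide on $\mathbb G$. Therefore, on $\mathbb G$,
$$\mathbb E_hf_x-1=\sum_{j=1}^{n/4}F_j,\qquad F_j(g)=\omega_j\sum_{|I|=2j}\hat h(I)\prod_{i\in I}g_i,$$
with the last term halved.

Take norms on the whole cube. The sum over $j>\kappa$ has $L^2$ norm at most $2^{-\kappa}\|h\|_2\le(\sqrt e/2)^\kappa$. For $j\le\kappa$, (2) with $\rho=j/\kappa$ gives $\sum_{|I|=2j}\hat h(I)^2\le(e\kappa/j)^{2j}$. With $p=\lceil16\log n\rceil$, Lemma 2 then gives $\|F_j\|_p\le(2ep\kappa/n)^j$. These bounds sum to at most $1/(4e)$ when $c_1$ is small.

By Markov's inequality, both parts have magnitude at most $1/4$, except with probability $n^{-16}+16(e/4)^\kappa$. Conditioning on $\mathbb G$ at most doubles this probability. ∎

The next calculation is a discrete form of the second moment for negatively spiked Wishart models (Bandeira et al., 2020).

**Lemma 6.** *If $\kappa\le n/8$ and $T\le n/(8\log n)$, the law with density $\mathbb E_{x\sim h}\prod_{j\le T}f_x(g_j)$ has KL divergence $\mathcal O(1+T\kappa^2/n^2)$ from $\lambda^T$.*

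*Proof.* The divergence is at most $\log\mathbb E\langle f_x,f_{x'}\rangle_\lambda^T$, where $x,x'$ are independent with density $h$. Let $a$ be their Hamming distance, which is even, and let $o=\langle x,x'\rangle/n$. Then
$$\langle f_x,f_{x'}\rangle_\lambda=\frac{B_aB_{n-a}}{2B_n^2}\le\min\Big\{\sqrt n,\ \frac{1+1/n}{\sqrt{1-o^2}}\Big\}.$$
By Hoeffding's inequality, the event $o^2>1/2$ contributes at most $2n^{T/2}e^{\kappa-n/4}\le2$. Its complement contributes at most $e\,\mathbb Ee^{To^2}$.

By (2),
$$\mathbb Ee^{t\langle x,x'\rangle}=(\cosh t)^n\sum_I(\tanh t)^{|I|}\hat h(I)^2\le e^{nt^2/2+2\kappa|t|}.$$
For a standard Gaussian $\xi$, we obtain
$$\mathbb Ee^{To^2}=\mathbb Ee^{\sqrt{2T}\xi o}\le\mathbb E\exp\Big(\Big(\frac Tn+\frac18\Big)\xi^2+\frac{16T\kappa^2}{n^2}\Big)\le\sqrt2\,e^{16T\kappa^2/n^2}.\qquad∎$$

*Proof of Proposition 2(ii).* Define a law $\mathbb Q_t$ as follows. Draw $x\sim\lambda$ and an independent uniform $T\in\{R+1,\dots,2R\}$. Given $x$, draw independent *rows* $g_1,g_2,\dots$ with density $f_x^t=t+(1-t)f_x$. Thus each row is *free*, meaning drawn from $\lambda$, with probability $t$. Put
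$$Y=\{x'\in\mathbb G:\ x'\perp g_1,\dots,g_T\}.$$
We take $\mathbb P_0=\mathbb Q_0$ and $\mathbb P_1=\mathbb Q_\beta$. Under $\mathbb Q_0$, $x$ is uniform on $Y$ given $g_1,\dots,g_T$, so this is a testing pair.

*Step 1: the distance.* Let $J$ count the free rows among the first $T$. By the Paley–Zygmund inequality, $J\ge\beta R/2$ with probability at least $1/8$. Condition on $x$ and on such a set of free indices. The vector
$$v=\sum_{j\text{ free}}\operatorname{sgn}\langle g_j,x\rangle\,g_j$$
is orthogonal to $Y$.

Under $\lambda$, the variable $\langle g,x\rangle$ has second moment $n$ and fourth moment at most $3n^2$. Hence $\sqrt{n/3}\le\mathbb E|\langle g,x\rangle|\le\sqrt n$. Paley–Zygmund now gives $\langle v,x\rangle\ge J\sqrt{n/12}$ with probability at least $1/12$.

By symmetry, $x_iv_i$ is a sum of $J$ independent terms in $[-1,1]$ with mean in $[0,n^{-1/2}]$. Hoeffding's inequality gives $\|v\|_\infty\le3\sqrt{J\log n}$ with probability at least $1-2/n$. Taking $u=v/\|v\|_\infty$ proves the distance claim.

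*Step 2: predictions of a row are nearly uniform.* Merge all message values of probability below $1/(Mn^2)$ into the most likely value. This changes $\mathrm{adv}$ by at most $2n^{-2}$. The density of $x$ given $Z$ is now at most $e^{\kappa_0}$, where $\kappa_0=\log(2Mn^2)$.

Fix $t\in[n^{-3},1/2]$. Since $n^{-3}\le f_x^t\le n$, conditioning on up to $3R$ rows multiplies this density by at most $n^{12R}$. For small $c_0$, Lemma 5 applies to every such posterior.

Call the conditional $\lambda$-density of a row, given $Z$ and up to $3R$ other rows, a *predictive density*. It always lies in $[n^{-3},n]$. Evaluated at the row itself, it lies in $[1/2,3/2]$ except with probability $n^{-14}$.

*Step 3: information increments.* Let $D_j$ be the expected KL divergence from $\lambda$ of the law of a row given $Z$ and $j-1$ other rows. By exchangeability,
$$D_j-D_{j-1}=I(g_1;g_2\mid Z,g_3,\dots,g_j)\ge0.$$
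Rows under $\mathbb Q_t$ arise from rows under $\mathbb Q_0$ by random resampling from $\lambda$. The chain rule, data processing and Lemma 6 therefore give
$$\sum_{j\le3R}D_j\le\bar D=\mathcal O(1+R\kappa_0^2/n^2).$$
Hence $D_{2R}\le\bar D/R$. Averaging over $T$ and telescoping, as in the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), yields
$$\mathbb ED_T\le\bar D/R,\qquad\mathbb E(D_T-D_{T-1})\le\bar D/R^2.\tag{6}$$

*Step 4: Fisher information.* Fix $T$. Since $\partial_tf_x^t=(1-f_x^t)/(1-t)$, the log-likelihood of $(Z,g_1,\dots,g_T)$ has $t$-derivative
$$\frac1{1-t}\sum_{j\le T}\zeta_j,\qquad\zeta_j=\frac1{p_j}-1.$$
Here $p_j$ is the predictive density at $g_j$ given $Z$ and the other $T-1$ rows. We will use the elementary bound
$$(z-1)^2/z\le\mathcal O(z\log z-z+1)\quad\text{for }z\in[1/3,3].\tag{7}$$
By (7), Step 2 and $\zeta_1^2\le n^6$, we have $\mathbb E\zeta_1^2\le\mathcal O(D_T)+n^{-8}$.

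For the cross terms, condition on $\mathcal F=(Z,g_3,\dots,g_T)$. Let $p(g)$ and $p(g,g')$ be the conditional densities of one and two rows, and put $\varrho=p(g,g')/(p(g)p(g'))$. The rows are independent given $x$, so Jensen's inequality gives
$$\iint\varrho\,d\lambda^2=\mathbb E\Big[\Big(\int\frac{f_x^t}{p}\,d\lambda\Big)^2\,\Big|\,\mathcal F\Big]\ge1.$$
We have $\zeta_1+1=p(g_2)/p(g_1,g_2)$, and symmetrically for $\zeta_2$. Using $1/\varrho-1=(\varrho-1)^2/\varrho-(\varrho-1)$, we get
$$\mathbb E[\zeta_1\zeta_2\mid\mathcal F]=\iint\Big(\frac1\varrho-1\Big)d\lambda^2\le\iint\frac{(\varrho-1)^2}{\varrho}\,d\lambda^2.$$

Where $p(g)$, $p(g')$ and $p(g'\mid g)$ all lie in $[1/2,3/2]$, (7) bounds the last integrand by a constant times $p(g)p(g')(\varrho\log\varrho-\varrho+1)$. This function is nonnegative, and its integral has mean $D_T-D_{T-1}$.

The remaining event has probability at most $3n^{-14}$. On it, the integrand divided by $p(g,g')$ is at most $n^4\cdot n^6$. Consequently,
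$$\mathbb E\zeta_1\zeta_2\le\mathcal O(D_T-D_{T-1})+3n^{-4}.$$

There are at most $2R$ diagonal terms and $4R^2$ cross terms. By (6), the Fisher information of $(T,Z,g_1,\dots,g_T)$ is $\mathcal O(\bar D+1)$, uniformly in $t\in[n^{-3},1/2]$.

Total variation is at most the integral of the square root of Fisher information. Passing from $t=0$ to $t=n^{-3}$ costs at most $2Rn^{-3}$ by coupling. Since $Y$ is a function of the rows,
$$\mathrm{adv}\le\mathcal O\big(\beta\sqrt{\bar D+1}+n^{-2}\big)\le\mathcal O\big(\beta(1+\log M/\sqrt n)\big).\qquad∎$$

### C.3 Proof of Theorem 2

Put $M=m^2$. We may assume $\log(2m)\le k/(4H)$ and $\log M\le R$, since otherwise the claim holds.

For small $c$, Proposition 1 gives $\mathrm{adv}=\Omega(1)$ on the pair in Proposition 2(i). Hence $\log m=\Omega(\sqrt n)$. This proves the theorem when $\epsilon\ge c_2/\log^4n$, for any fixed $c_2>0$.

Now let $n^{-1/2}\le\epsilon\le c_2/\log^4n$. Take $\sqrt\beta=c_3\epsilon\log^{5/2}n$ in Proposition 2(ii). For a large constant $c_3$, the expected distance dominates the term $\mathcal O(\epsilon\log(1/\epsilon))$ in Proposition 1. Thus $\mathrm{adv}=\Omega(\sqrt\beta/\log^{3/2}n)$, and
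$$1+\frac{\log M}{\sqrt n}=\Omega\Big(\frac1{\epsilon\log^4n}\Big).$$
Choosing $c_2$ small absorbs the $1$. Finally, if $\epsilon<n^{-1/2}$, apply the result at accuracy $n^{-1/2}$. ∎

## D Proofs of the Upper Bounds

Write $x_t=\phi(s_t,a_t)$ and $\|w\|_N^2=\frac1N\sum_t(x_t^\top w)^2$. For a large constant $c_4$, put
$$\rho^2=\frac{c_4d\log(2N)}N,\qquad\Gamma=\Big(\frac Id+\frac1{N\rho^2}\sum_tx_tx_t^\top\Big)^{-1}\preceq dI,\qquad q(x)=x^\top\Gamma x.$$
Let $\mathcal Q$ be a linear space of functions on $\mathcal S\times\mathcal A$, of dimension at most $2d+1$, that depends only on the pairs $(s_t,a_t)$. Put $\mathcal V=\{\max_aQ(\cdot,a):Q\in\mathcal Q,\ \|Q\|_\infty\le2H\}$. Let $\widehat w_V$ be a least-squares fit of $V(s'_t)$ on $x_t$, and write $\nu V=(\nu_iV)_{i\le d}$. Define
$$\mathcal C=\{\nu\in\Delta(\mathcal S)^d:\ \|\nu V-\widehat w_V\|_N\le2H\rho\ \text{ for all }V\in\mathcal V\}.$$
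If $\mathcal C$ is empty, the schemes below return arbitrary sets.

**Lemma 7.** *With probability at least $1-1/N$, we have $\nu^o\in\mathcal C$ and*
$$|x^\top(\nu-\nu^o)V|\le6H\sqrt{q(x)}\quad\text{for all }x,\ \nu\in\mathcal C,\ V\in\mathcal V.\tag{8}$$
*Moreover, $\mathbb E\,\mathbb E_{d^{\pi^*}}q(\phi)\le2d\rho^2C_{\pi^*,\phi}$.*

*Proof.* Condition on the pairs. Then $\sqrt N\|\nu^oV-\widehat w_V\|_N$ is the norm of a noise vector projected onto a subspace of dimension at most $d$. The noise coordinates are independent, centered and bounded by $4H$.

Apply Hoeffding's inequality over a $1/2$-net of the unit sphere of this subspace and an $H/N$-net of $\mathcal V$ in sup norm. These nets have sizes at most $5^d$ and $(5N)^{2d+1}$. The map $V\mapsto\|\nu^oV-\widehat w_V\|_N$ is $2$-Lipschitz, so $\nu^o\in\mathcal C$ with the stated probability.

On this event, $z=(\nu-\nu^o)V$ has $\|z\|_N\le4H\rho$ and $\|z\|_\infty\le4H$. Thus $z^\top\Gamma^{-1}z\le32H^2$, and Cauchy–Schwarz gives (8).

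For a fresh feature $x_0$ drawn from $\mu$, we have $x_0x_0^\top/(N\rho^2)\preceq I/d$. So adding $x_0$ to the sum defining $\Gamma$ reduces $q(x_0)$ by at most half. Exchangeability of the $N+1$ features then gives $\mathbb Eq(x_0)\le2d\rho^2$. The definition of $C_{\pi^*,\phi}$ finishes the proof. ∎

Following Gosset and Smolin (2019), we estimate a quadratic form from two independent sketches. The exponent $2/3$ arises as in closeness testing (Chan et al., 2014).

For $\tau\in(0,1)$, set
$$L=\log(10d^2/\tau^2),\qquad \ell=\big\lceil50L\min\{\sqrt{K_\phi d}/\tau,\ (d/\tau)^{2/3}\}\big\rceil.$$
Round each coordinate of a feature $x$ to an adjacent multiple of $1/\ell$, independently and without bias. Let $\tilde x,\tilde x'$ be two independent roundings. Then $\hat q=\tilde x^\top\Gamma\tilde x'$ has mean $q=q(x)$. Also $|\hat q|\le4d$, because $\ell\ge\sqrt d$.

**Lemma 8.** *With probability at least $1-\tau^2/d$ over the roundings, both have $\ell_1$ norm at most $3$, and $|\hat q-q|\le q/2+\tau/8$.*

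*Proof.* Each norm bound fails with probability at most $e^{-\ell}$, by Chernoff's bound. The errors $\xi=\tilde x-x$ and $\xi'=\tilde x'-x$ have entries bounded by $1/\ell$, with variances at most $v=\min\{K_\phi/(d\ell),\ell^{-2}\}$. For a fixed vector $a$, Lemma 1 gives
$$|\xi^\top a|\le\sqrt{2Lv}\,\|a\|_2+L\|a\|_\infty/\ell\le3L\|a\|_2/\ell,$$
except with probability $2e^{-L}$.

Apply this to both errors with $a=\Gamma x$, whose norm is at most $\sqrt{dq}$. Apply it to $\xi'$ and each row of $\Gamma$ to get $\|\Gamma\xi'\|_\infty\le3Ld/\ell$. Since $\|\xi'\|_2^2\le\|\xi'\|_1/\ell\le4/\ell$, we also have $\|\Gamma\xi'\|_2\le2d/\sqrt\ell$. A last application, to $\xi$ with $a=\Gamma\xi'$, gives
$$|\hat q-q|\le\frac{6L\sqrt{dq}}\ell+3d\sqrt{\frac{Lv}\ell}+\frac{3L^2d}{\ell^2}\le\frac q2+\frac{21L^2d}{\ell^2}+3d\sqrt{\frac{Lv}\ell}\le\frac q2+\frac\tau8.$$
The total failure probability is at most $(2d+8)e^{-L}\le\tau^2/d$. ∎

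*Proof of Theorem 3.* **(a)** Let $\psi(s,a)$ be the law of $(i,\tilde x,\tilde x')$, where $x=\phi(s,a)$ and $i\sim x$ is independent of the roundings. Replace both roundings by zero if either has $\ell_1$ norm above $3$. Then $m\le d\binom{3\ell+d}{d}^2$, so $\log m=\widetilde{\mathcal O}(\min\{d,\ell\})$.

Choose $\widehat\nu\in\mathcal C$. A factor with $|\hat q|\le\tau$ gets the set $\{\widehat\nu_i\}$ and the correction $-\hat q/\tau$. Every other factor gets $\Delta(\mathcal S)$ and the correction $-1$.

Let $\chi(s,a)$ be the probability of the second case and $b(s,a)$ the mean correction. Both depend on the data only through $\Gamma$. Take $\mathcal Q=\mathrm{span}\{\phi_i,\chi\phi_i,b:i\le d\}$. Since $\sum_i\phi_i=1$, we have $\widehat Q\in\mathcal Q$, so (8) applies to $\widehat V$. The Bellman error is
$$\mathcal E=b+\gamma(1-\chi)\,x^\top(\widehat\nu-\nu^o)\widehat V+\gamma\chi\,(\min\widehat V-P^o\widehat V).\tag{9}$$

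If $q\le\tau/2$, Lemma 8 gives $\chi\le\tau^2/d$ and $|b+q/\tau|\le(1+4d/\tau)\tau^2/d\le5\tau$. Therefore
$$|\mathcal E+q/\tau|\le6H\sqrt q+\mathcal O(\tau)\le q/\tau+\mathcal O(\tau).$$

If $q>\tau/2$, then $\hat q\ge q/4$ on the event of Lemma 8, so $b\le-1/8+2\tau^2$. The middle term of (9) is $\mathcal O(\sqrt\tau)$. This follows from (8) when $q\le4\tau$, and from $1-\chi\le\tau^2$ when $q>4\tau$. The last term is nonpositive, so $\mathcal E\le0$ for small $\tau$. Also $\mathcal E\ge-1-4H\ge-\mathcal O(q/\tau)$.

In both cases, $-\mathcal O(\tau+q/\tau)\le\mathcal E\le\mathcal O(\tau)$. Lemmas 4 and 7 give
$$\mathrm{SubOpt}\le\mathcal O\big(\tau+d\rho^2C_{\pi^*,\phi}/\tau+1/N\big).$$
Take $\tau$ to be a small multiple of $\epsilon$.

**(b)** Use the same sets with zero corrections. The same case analysis gives $-\mathcal O(\sqrt\tau+q/\tau)\le\mathcal E\le\mathcal O(\sqrt\tau)$. Take $\tau$ to be a small multiple of $\epsilon^2$.

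If $\psi$ may depend on the data, put $\chi=\mathbb 1\{q>\tau\}$ and $\psi=((1-\chi)\phi,\chi)$. Use the sets $\{\widehat\nu_1\},\dots,\{\widehat\nu_d\}$ and $\Delta(\mathcal S)$. Then (9) and the bounds of (b) hold with $d+1$ factors. The last factor acts like the halting state of Kidambi et al. (2020).

**(c)** Let $\psi(s,a)$ be the law of the empirical distribution $y$ of $\lceil d/\tau\rceil$ draws from $x=\phi(s,a)$. Then $m\le(3e/\tau)^d$, $\mathbb Ey=x$ and $\mathbb E\|y-x\|_1\le\sqrt\tau$. Take $\chi=\mathbb 1\{q>\tau\}$, $\mathcal Q=\mathrm{span}\{\phi_i,\chi\phi_i:i\le d\}$, and
$$\widehat{\mathcal M}_y=\Big\{\sum_iy_i\nu_i:\ \nu\in\mathcal C\Big\}.$$
The true model is contained whenever $\nu^o\in\mathcal C$, so this is a $(1/N)$-confidence scheme. On that event $\mathcal E\le0$, and Lemma 4 gives $V^{\widehat\pi}(d_0)\ge\widehat V(d_0)$.

Let $\underline Q$ solve $\underline Q=r+\gamma(1-\chi)P^o\underline V$, where $\underline V=\max_a\underline Q(\cdot,a)$. Then $\underline Q\in\mathcal Q$ and $0\le\underline Q\le H$. We claim that $\widehat T\underline Q\ge\underline Q-7H\sqrt\tau$. Where $\chi=0$, this follows from (8) and the bound on $\mathbb E\|y-x\|_1$. Where $\chi=1$, it follows from $\underline V\ge0$.

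Iterating gives $\widehat Q\ge\underline Q-7H^2\sqrt\tau$. Finally, Lemma 4 applied to $\underline Q$ gives
$$V^{\pi^*}(d_0)-\underline V(d_0)\le H^2\,\mathbb E_{d^{\pi^*}}\chi\le H^2\,\mathbb E_{d^{\pi^*}}q/\tau.$$
Apply Lemma 7 and choose $\tau$ as in (b). ∎
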